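\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ts}{\theta_*}
\newcommand{\thh}{\hat{\theta}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ee}{\mathrm{e}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Averaged Linear Stochastic Approximation:\\ Uniform Rates and a Phase Transition in the Step-Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $d$-dimensional linear stochastic approximation (LSA) with a constant step-size $\alpha$ and Polyak-Ruppert averaging, for i.i.d.\ data with finite variance and a Hurwitz mean matrix. Lakshminarayanan and Szepesv\'ari proved an $O(\frac1t)$ bound on the mean squared error (MSE), with a constant that blows up on ill-conditioned problems. For the same step-sizes, we prove an $O(\frac1t)$ bound in the energy norm whose constant involves only $\alpha$, $d$, the initial error and three second-moment parameters $L\le K$ and $\sigma$. Together with matching lower bounds, this reveals a phase transition inside the stable range $\alpha<2/L$. In units of $\sigma^2/t$, the worst-case variance is $\frac{2d}{2-\alpha K}-O(1)$ for $\alpha<2/K$, of order $d^2$ at $\alpha=2/K$, and of order $q^d$ beyond, where $q=\frac{\alpha(K-L)}{2-\alpha L}$.

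For on-policy TD(0) with discount factor $\gamma$, a condition-number-free $O(\frac1t)$ rate was recently proved for $\alpha<\frac{2(1-\gamma)}{(1+\gamma)^2}$. We obtain such a rate on the whole stable range $\alpha<\frac{2}{1+\gamma}$. Below the first threshold we find the sharp leading constant and an effective-dimension bound. Above it we show that the best possible constant is exponential in $d$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Many incremental methods for solving a linear system $\E[A_t]\theta=\E[b_t]$ from samples $(b_t,A_t)\in\R^d\times\R^{d\times d}$ are instances of the linear stochastic approximation (LSA) recursion
\begin{align}\label{eq:intro}
\theta_t=\theta_{t-1}+\alpha(b_t-A_t\theta_{t-1}).
\end{align}
Stochastic gradient descent (SGD) for least-squares estimation (LSE) is an instance with symmetric $A_t$. Temporal difference (TD) learning, a basic tool of reinforcement learning (RL), is an instance with non-symmetric $A_t$.

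A simple way to use \eqref{eq:intro} is to keep $\alpha$ fixed and report the running mean of the iterates, following Ruppert \cite{ruppert} and Polyak and Juditsky \cite{pj}. As in \cite{ls17}, we abbreviate this combination of a constant step-size and Polyak-Ruppert averaging to CS-PR. For LSE, Bach and Moulines \cite{bm} showed that CS-PR has prediction error $O(\frac dt)$ however ill-conditioned the problem is.

\paragraph{Motivation and Contribution:}
Lakshminarayanan and Szepesv\'ari \cite{ls17,ls18} asked how much of this survives without symmetry. Their main theorem \cite[Theorem 1]{ls17} gives an $O(\frac1t)$ rate for every Hurwitz problem, but its constant grows like $\mu^{-2}$, where $\mu$ measures the slowest contraction of the mean dynamics. Later general bounds \cite{mou,durmus,samsonov} are sharper and still depend on the contraction rate. Recently, Kobeissi and Berthier \cite{kb} removed this dependence for TD(0) with step-sizes below $\alpha_0=\frac{2(1-\gamma)}{(1+\gamma)^2}$. TD(0) is stable up to the much larger value $\alpha_1=\frac2{1+\gamma}$, and between the two thresholds their bound again depends on the conditioning.

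We determine what happens on the entire stable range, for general LSAs and for TD(0). The \textbf{main contributions} are the following.
\begin{itemize}[leftmargin=*]
\item \textbf{Finite-time Bounds} (Section~\ref{sec:main}): For every Hurwitz problem and every step-size covered by \cite[Theorem 1]{ls17}, we bound the MSE in the energy norm by $C/t$ at all times. The constant is explicit in three second-moment parameters and does not involve $\mu$. We also give a version in terms of an effective dimension.
\item \textbf{Uniform Bounds} (Section~\ref{sec:uniform}): With these parameters fixed, the best uniform constant is linear, quadratic or exponential in $d$, according to whether $\alpha$ is below, at or above a critical value. We find its exact leading coefficient in the first case and the exact base of the exponential in the last.
\item \textbf{TD Learning} (Section~\ref{sec:uniform}): TD(0) has a condition-number-free $O(\frac1t)$ rate for all $\alpha<\alpha_1$. It exhibits the same three regimes, and its critical step-size is exactly $\alpha_0$.
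\end{itemize}
The main new tool is an inequality between \emph{consecutive eigenvalues} of the stationary covariance of the iterates (Lemma~\ref{lm:ladder}). The lower bounds come from problems in which all $d$ of these inequalities are nearly tight at once.

\section{Notations and Definitions}\label{sec:def}
Vectors and matrices are real unless stated otherwise. We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\kappa(U)=\norm U\norm{U^{-1}}$. The symbols $\preceq$ and $\prec$ refer to the semidefinite order on symmetric matrices, and $\norm x_W^2=x^\top Wx$. Following the sign convention of \cite{ls17}, a matrix is \emph{Hurwitz} if its spectrum lies in the open right half-plane.

\begin{definition}
Let $(b_t,A_t)\sim P$ have finite second moments, with $A_P=\E A_t$ invertible. Put
\[
\ts=A_P^{-1}\E b_t,\qquad \zeta_t=b_t-A_t\ts,\qquad \Sigma_P=\E[\zeta_t\zeta_t^\top],\qquad G_P=\tfrac12(A_P+A_P^\top).
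\]
For invertible $U$, the law of $(U^{-1}b_t,U^{-1}A_tU)$ is denoted by $P_U$. When $G_P\succ0$, we call $\norm{\cdot}_{G_P}$ the \emph{energy norm}.
\end{definition}

\begin{definition}\label{def:class}
For $0<L\le K$ and $\sigma>0$, the class $\cP_d(L,K,\sigma)$ consists of the distributions $P$ with $G_P\succ0$ and
\begin{align}\label{eq:class}
\E[A_t^\top A_t]\preceq L\,G_P,\qquad \E[A_tA_t^\top]\preceq K\,G_P,\qquad \Sigma_P\preceq\sigma^2G_P.
\end{align}
\end{definition}
One can always arrange $L\le K$ by increasing $K$. If $A_t$ is symmetric, the first two matrices in \eqref{eq:class} coincide and one can take $K=L$.

\begin{definition}\label{def:const}
Given $L\le K$ and $\alpha\in(0,2/L)$, let
\[
\eta=2-\alpha L,\qquad q=\frac{\alpha(K-L)}{\eta},\qquad \chi_0=0,\qquad \chi_j=\frac{1+q+\dots+q^{j-1}}{\eta}\quad(j\ge1).
\]
The \emph{effective dimension} at time $n$ of a matrix $C\succ0$ with eigenvalues $c_1,\dots,c_d$ is
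\[
d_n(C)=\sum_{i=1}^d\Big(\frac{\eta\alpha nc_i}{1+\eta\alpha nc_i}\Big)^2\le d.
\]
\end{definition}
We will use the identities
\begin{align}\label{eq:chi}
\eta\chi_j=1+\alpha(K-L)\chi_{j-1},\qquad \eta(1-q)=2-\alpha K.
\end{align}
In particular, $q<1$ exactly when $\alpha<2/K$. In that case
\begin{align}\label{eq:sub}
\chi_j=\frac{1-q^j}{2-\alpha K}\quad(j\ge1),\qquad 1+\alpha K\chi_d\le\frac{2}{2-\alpha K}.
\end{align}

\section{Problem Setup}\label{sec:prob}
Starting from a deterministic $\theta_0\in\R^d$, the algorithm computes
\begin{subequations}\label{eq:lsa}
\begin{align}
&\text{LSA:}&\theta_t&=\theta_{t-1}+\alpha(b_t-A_t\theta_{t-1}),\\
&\text{PR-Average:}&\thh_t&=\frac1n\sum_{s=0}^{t}\theta_s,\qquad n=t+1.
\end{align}
\end{subequations}
The abbreviation $n=t+1$ is used throughout.

\begin{assumption}\label{as:lsa}
The pairs $(b_t,A_t)$, $t\ge1$, are i.i.d.\ with law $P$ and have finite second moments. The matrix $A_P$ is Hurwitz.
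\end{assumption}
The data need not be bounded. Unlike \cite{ls17}, we place no condition on the correlation between $A_t$ and $b_t$.

\paragraph{Performance Metric:}
We bound $\E\norm{\thh_t-\ts}_W^2$, where $\norm\cdot_W$ is the energy norm of $P_U$ written in the original coordinates. For LSE with $U=I$ this is the excess prediction error. For TD(0) it controls the error in the value function. Every $W\succ0$, including $W=I$, arises from some $U$ (Lemma~\ref{lm:hur}).

\section{Main Results and Discussion}\label{sec:main}
All proofs are in Appendix~\ref{sec:proofs}. The following standard consequence of Lyapunov's theorem shows that Definition~\ref{def:class} covers every Hurwitz problem after a change of basis.

\begin{lemma}\label{lm:hur}
Let $P$ satisfy Assumption~\ref{as:lsa} and let $W\succ0$. There are an invertible $U$ and finite $L,K,\sigma$ such that $P_U\in\cP_d(L,K,\sigma)$ and $U^{-\top}G_{P_U}U^{-1}=W$.
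\end{lemma}

\begin{theorem}\label{th:rate}
Let $P$ satisfy Assumption~\ref{as:lsa} and let $U$ be any invertible matrix with $P_U\in\cP_d(L,K,\sigma)$. Put $G=G_{P_U}$, $W=U^{-\top}GU^{-1}$ and $\mu=\lambda_{\min}(G)$. For all $\alpha\in(0,2/L)$ and $t\ge0$,
\[
\E\norm{\thh_t-\ts}_W^2\le\big(\sqrt\B+\sqrt\V\big)^2,\qquad
\B=\frac{\norm{U^{-1}(\theta_0-\ts)}^2}{\alpha\eta\,n}\min\Big\{1,\frac8{\alpha\mu n}\Big\},
\]
where $\V$ is the smallest of
\begin{align*}
\V_1&=(1+\alpha K\chi_d)\frac{\sigma^2d}{n},&
\V_2&=\frac{4\sigma^2}{\eta\,n}\Big(\sum_{j=1}^d\sqrt{\chi_j}\Big)^2,\\
\V_3&=\frac{4\ee}{\eta^2}(1+\alpha K\chi_d)\frac{\sigma^2d_n(G)}{n},&
\V_4&=\frac{2\tr\Sigma_{P_U}}{\eta\mu\,n}.
\end{align*}
\end{theorem}
Taking $1$ in the minimum that defines $\B$, and $\V_1$ or $\V_2$ for the variance, gives a bound in which $\mu$ does not appear at all.

\begin{theorem}[Lower Bound]\label{th:lb}
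Fix $d\ge1$, $0<L\le K$ and $\sigma>0$, and let $\theta_0=\ts$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item There are finitely supported distributions $P_\epsilon\in\cP_d(L,K,\sigma)$, defined for small $\epsilon>0$, such that for every $\alpha\in(0,2/L)$,
\[
\lim_{\epsilon\to0}\,\lim_{t\to\infty}\,n\,\E_{P_\epsilon}\norm{\thh_t-\ts}^2_{G_{P_\epsilon}}=2\sigma^2\sum_{j=1}^d\chi_j.
\]
\item For every $\alpha\ge2/L$ there is a $P\in\cP_d(L,K,\sigma)$ whose MSE does not tend to zero.
\end{enumerate}
\end{theorem}

\textbf{Range of step-sizes}: The bound of \cite{ls17} requires
\[
\rho_s=\lambda_{\min}\big(2G-\alpha\E_{P_U}[A_t^\top A_t]\big)>0.
\]
If $L$ is the smallest valid constant in \eqref{eq:class}, this is exactly the condition $\alpha<2/L$.\footnote{Complex $U$ are allowed in \cite{ls17}, but they give no further step-sizes. The condition says that $Q=(UU^*)^{-1}$ satisfies $\E[(I-\alpha A_t)^\top Q(I-\alpha A_t)]\prec Q$, and the real part of $Q$ then satisfies it as well.}

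\textbf{Role of $\mu$}: The bound of \cite[Theorem 1]{ls17} has the form $\nu\{\norm{\theta_0-\ts}^2/n^2+v^2/n\}$, where $\nu\ge\kappa(U)^2/(2\alpha^2\mu^2)$ and $v^2\ge\alpha^2\E\norm{\zeta_1}^2/2$. Since $\norm x^2\le\norm U^2\norm x_W^2/\mu$, the terms $\B$ and $\V_4$ give
\[
\E\norm{\thh_t-\ts}^2\le\frac{\kappa(U)^2}{\eta\mu^2}\Big(\frac{16\norm{\theta_0-\ts}^2}{\alpha^2n^2}+\frac{4\E\norm{\zeta_1}^2}{n}\Big).
\]
Thus Theorem~\ref{th:rate} recovers the earlier bound, for the same $U$, up to the factor $32/\eta$, which is at most $32$ when $\alpha\le1/L$. The improvement lies in $\V_1$, $\V_2$ and $\V_3$, which stay bounded as $\mu\to0$. For an arbitrary Hurwitz problem, $L$, $K$ and $\sigma$ may themselves be large. For LSE and on-policy TD(0), they are determined by the feature norm, the noise level and the discount factor.

\textbf{Role of $L$ and $K$}: The constant $L$ limits the total noise that an error in one direction can \emph{emit}, and it governs stability. The constant $K$ limits the noise that one direction can \emph{receive}. When $K>L$, a slowly updated direction can absorb the fluctuations of a quickly updated one while returning almost nothing. Its stationary variance can then be $q$ times that of the faster direction, and it can in turn feed a still slower direction. Lemma~\ref{lm:ladder} shows that such a cascade is the worst case: the $j$th smallest eigenvalue of the stationary covariance is at most $\alpha\sigma^2\chi_j$. The distributions $P_\epsilon$ attain all of these bounds in the limit.

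\textbf{Effective dimension}: For $\alpha<2/K$, \eqref{eq:sub} turns $\V_3$ into a bound with no explicit dependence on $d$. For example, if the $i$th largest eigenvalue of $G$ is at most $i^{-\beta}$ with $\beta>1$, the variance is $O(n^{1/\beta-1})$ in every dimension. No normality of $A_P$ is needed.

\section{Uniform bounds}\label{sec:uniform}
In the terminology of \cite{ls17}, the class $\cP_d(L,K,\sigma)$ is weakly admissible but not admissible: for $\alpha<2/L$, the quantity $\rho_s$ is positive on it but not bounded away from zero. Theorem~\ref{th:rate} nevertheless gives a uniform $O(\frac1t)$ rate over the class. The best uniform constant in the variance term is
\[
V_d(\alpha)=\sup_{P\in\cP_d(L,K,\sigma)}\ \sup_{t\ge0}\ \frac n{\sigma^2}\,\E_P\norm{\thh_t-\ts}_{G_P}^2\qquad(\theta_0=\ts).
\]

\begin{corollary}[Phase Transition]\label{cor:phase}
For every $d\ge1$,
\begin{align*}
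&\alpha<\tfrac2K:&\frac{2}{2-\alpha K}\Big(d-\frac q{1-q}\Big)&\le V_d(\alpha)\le\frac{2d}{2-\alpha K},\\
&\alpha=\tfrac2K<\tfrac2L:&\frac{d(d+1)}\eta&\le V_d(\alpha)\le\frac{2d(d+1)}\eta,\\
&\tfrac2K<\alpha<\tfrac2L:&2\,\frac{q^d-1}{\alpha K-2}&\le V_d(\alpha)\le\frac{4}{\eta(1-q^{-1/2})^2}\,\frac{q^d-1}{\alpha K-2},
\end{align*}
and $V_d(\alpha)=\infty$ for $\alpha\ge2/L$.
\end{corollary}
When $K=L$, we get $V_d(\alpha)=2d/(2-\alpha L)$ exactly, and the second and third regimes are empty. The transition is therefore absent from LSE.

We now turn to TD(0) with discount factor $\gamma\in(0,1)$. The data are i.i.d.\ triples $(\phi_t,\phi_t',r_t)\in\R^d\times\R^d\times\R$, and
\[
\psi_t=\phi_t-\gamma\phi_t',\qquad A_t=\phi_t\psi_t^\top,\qquad b_t=r_t\phi_t.
\]
For $\sigma_0>0$, let $\cP_{\mathrm{TD}}$ be the class of such problems in which $\phi_t'$ has the same law as $\phi_t$ (on-policy sampling), $\norm{\phi_t}\le1$, $\E r_t^2<\infty$, and
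\[
C=\E[\phi_t\phi_t^\top]\succ0,\qquad \E\big[(r_t-\psi_t^\top\ts)^2\phi_t\phi_t^\top\big]\preceq\sigma_0^2\,C.
\]
The last condition holds whenever the TD error at $\ts$ has second moment at most $\sigma_0^2$ given the current state. The squared distance between the value functions with parameters $\theta$ and $\ts$ is $\norm{\theta-\ts}_C^2$. Define
\[
\alpha_0=\frac{2(1-\gamma)}{(1+\gamma)^2},\qquad\alpha_1=\frac2{1+\gamma},\qquad\varrho=\frac\alpha{\alpha_0},\qquad m_j=1+\varrho+\dots+\varrho^{j-1},
\]
\[
V_d^{\mathrm{TD}}(\alpha)=\sup_{P\in\cP_{\mathrm{TD}}}\ \sup_{t\ge0}\ \frac{(1-\gamma)^2n}{\sigma_0^2}\,\E_P\norm{\thh_t-\ts}_C^2\qquad(\theta_0=\ts).
\]

\begin{theorem}[TD(0)]\label{th:td}
Let $\alpha\in(0,\alpha_1)$, and use Definition~\ref{def:const} with $L=2/\alpha_1$ and $K=2/\alpha_0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For all $P\in\cP_{\mathrm{TD}}$, all $\theta_0$ and all $t\ge0$,
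\begin{align}\label{eq:td}
\E\norm{\thh_t-\ts}_C^2\le\frac1{(1-\gamma)^2n}\Big(\sqrt{\tfrac{1-\gamma}{\alpha\eta}}\,\norm{\theta_0-\ts}+\sigma_0\sqrt{\Delta}\Big)^2,
\end{align}
where $\Delta=(1+2\varrho\chi_d)\min\{d,\ 4\ee\,\eta^{-2}d_n((1-\gamma)C)\}$. If $\alpha<\alpha_0$, then $1+2\varrho\chi_d\le1/(1-\varrho)$.
\item If $\alpha\le1$, then \eqref{eq:td} also holds with $\Delta=\frac4\eta\big(\sum_{j=1}^d\sqrt{m_j}\big)^2$.
\item $V_d^{\mathrm{TD}}(\alpha)\ge\sum_{j=1}^dm_j$.
\end{enumerate}
Consequently, for fixed $\alpha$ and $\gamma$, as $d\to\infty$,
\[
V_d^{\mathrm{TD}}(\alpha)=
\begin{cases}
\dfrac{d}{1-\alpha/\alpha_0}-O(1),&\alpha<\alpha_0,\\[2mm]
\Theta(d^2),&\alpha=\alpha_0,\\
\ee^{\Theta(d)},&\alpha_0<\alpha<\alpha_1,
\end{cases}
\]
and more precisely $V_d^{\mathrm{TD}}(\alpha)=\Theta\big((\alpha/\alpha_0)^d\big)$ when $\alpha_0<\alpha\le1$.
\end{theorem}

Parts (b) and (c) also determine the dependence on the horizon. Fix $d$ and $\alpha\in(0,1)$, and let $\gamma\to1$. Then $\eta\ge2-2\alpha$ and $V_d^{\mathrm{TD}}(\alpha)=\Theta(\varrho^{d-1})$. The worst-case coefficient of $\sigma_0^2/n$ is therefore of order $(1-\gamma)^{-(d+1)}$, compared with $(1-\gamma)^{-2}$ for the choice $\alpha=\alpha_0/2$.

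For $\max\{1,\alpha_0\}<\alpha<\alpha_1$ we only locate the base of the exponential in $[\varrho,q]$. The exponential lower bounds are worst-case statements, and $\V_4$ shows that they require exponentially ill-conditioned problems.

\section{Related Work}\label{sec:related}
We compare with results for least squares, for general LSAs and for RL, and then record the origin of the techniques.

\textbf{SGD for LSE}: The uniform $O(\frac dt)$ rate and the noise condition $\Sigma_P\preceq\sigma^2G_P$ come from \cite{bm}. D\'efossez and Bach \cite{db} gave asymptotic expansions of the bias and variance. Jain et al.\ \cite{jain} controlled the average through a bound on the stationary covariance, which is the strategy we follow. Effective-dimension bounds appear in \cite{dieuleveut,zou}. All of these works rely on the symmetry of $A_t$.

\textbf{General LSAs}: Mou et al.\ \cite{mou} identified the asymptotic covariance of CS-PR, which we rederive in \eqref{eq:limit} for use in the lower bounds. The finite-time bounds of \cite{mou,durmus,samsonov} have instance-optimal leading terms for small step-sizes, with corrections that grow as the contraction rate tends to zero. They also provide high-probability guarantees, which we do not. Kobeissi and Berthier \cite{kb} treat a class of LSAs beyond TD(0), with model dependence confined to an $O(t^{-2})$ term. The negative results of \cite{ls17,ls18} show that boundedness of the data alone does not yield uniform rates. This is consistent with our results, since boundedness alone does not control the constants in \eqref{eq:class}.

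\textbf{Results for RL}: The closest work is \cite{kb}, to which the thresholds $\alpha_0$ and $\alpha_1$ are due. For $\alpha<\alpha_0$, their main theorem is \eqref{eq:td} with the same bias term and with
\[
\Delta=\frac{\ee\,(1+\varepsilon)\,d}{1-\varrho},\qquad \varepsilon=3(1-\gamma)+\frac4{n(1-\gamma)}+\frac{10}n+\frac2{n\eta}.
\]
They show that this bound is sharp within a factor of $11$ for $\alpha\le\alpha_0/2$, in a limit with $\gamma\to1$. For $\alpha_0\le\alpha<\alpha_1$ their bound grows like $1/\lambda_{\min}(C)$, and for $\alpha>\alpha_1$ they exhibit divergence.

Theorem~\ref{th:td} removes the factor $\ee(1+\varepsilon)$, and shows that the remaining coefficient of $d$ is optimal for every $\gamma$ and every $\alpha<\alpha_0$. It also removes $\lambda_{\min}(C)$ on $[\alpha_0,\alpha_1)$ and determines the price in $d$ (Table~\ref{tb:td}). Earlier $O(\frac1t)$ bounds with universal step-sizes \cite{ls18,samsonov} depend on $\lambda_{\min}(C)$. So does the fast rate of Lee and Orabona \cite{lo}, who handle Markovian data.

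\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}\hline
Step-size&Upper bound in \cite{kb}&This paper (upper and lower bounds)\\\hline
$\alpha<\alpha_0$&$\ee(1+\varepsilon)\,d/(1-\varrho)$&$d/(1-\varrho)-O(1)$\\\hline
$\alpha=\alpha_0$&unbounded as $\lambda_{\min}(C)\to0$&$\Theta(d^2)$\\\hline
$\alpha_0<\alpha<\alpha_1$&unbounded as $\lambda_{\min}(C)\to0$&$\ee^{\Theta(d)}$, and $\Theta(\varrho^d)$ if $\alpha\le1$\\\hline
\end{tabular}
\caption{Worst-case variance of TD(0) with CS-PR, in units of $\sigma_0^2/((1-\gamma)^2n)$.}
\label{tb:td}
\end{table}

\textbf{Techniques}: The bias-variance splitting is standard \cite{bm,db,jain}. Lemma~\ref{lm:energy} is a dissipation argument in the sense of Willems \cite{willems}. Lemma~\ref{lm:hankel} is a version of the classical bound on an impulse response by the sum of the Hankel singular values \cite{bd}. The identity \eqref{eq:tdid} is known in equivalent forms; see, e.g., \cite{liu}. To our knowledge, the eigenvalue inequalities (Lemmas~\ref{lm:ladder} and \ref{lm:tdladder}) and the cascade examples are new.

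\section{Choice of Step-Sizes}\label{sec:step}
With $\alpha=1/K$ we have $\eta\ge1$, so Theorem~\ref{th:rate} and \eqref{eq:sub} give
\[
\E\norm{\thh_t-\ts}_W^2\le\frac1n\Big(\sqrt K\,\norm{U^{-1}(\theta_0-\ts)}+\sigma\sqrt{2d}\Big)^2.
\]
Raising $\alpha$ to $1/L$ reduces the uniform bias bound by a factor of order $K/L$. If $K>2L$, it also raises the worst-case variance constant to order $(K/L-1)^d$.

This matters for tuning rules that, like the heuristic of \cite{ls17}, shrink the step-size until the iterates stop diverging. For $2/K<\alpha<2/L$, every problem in the class is mean-square stable, so stability alone does not certify a moderate variance. For a guarantee that is polynomial in $d$, the relevant threshold is $2/K$, which is set by $\E[A_tA_t^\top]$.

\section{Conclusion}
Under the second-moment conditions \eqref{eq:class}, LSA with CS-PR has a uniform $O(\frac1t)$ rate for every step-size that is stable on the class. Without symmetry, the constant passes from linear to exponential in the dimension at a critical step-size, and on-policy TD(0) undergoes this transition at $\frac{2(1-\gamma)}{(1+\gamma)^2}$. Our results concern the MSE under i.i.d.\ sampling. High-probability bounds are not addressed, and an extension to Markovian data would have to deal with the asymptotic bias caused by a constant step-size \cite{huo}.

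\appendix
\section{Linear Algebra Preliminaries}\label{sec:la}
\subsection{Additional Notations}
This appendix is deterministic. Let $A$ have symmetric part $G\succ0$, and let $\mu=\lambda_{\min}(G)$. Suppose that $\alpha,\eta>0$ and that $H=I-\alpha A$ satisfies
\begin{align}\label{eq:contr}
H^\top H\preceq I-\alpha\eta G.
\end{align}
In particular $\norm H<1$. For a given $\Gamma\succeq0$, put
\begin{align}\label{eq:SL}
S_k=\alpha\sum_{i=0}^{k-1}H^i=A^{-1}(I-H^k),\qquad \Lambda=\alpha^2\sum_{i\ge0}H^i\,\Gamma\,(H^i)^\top.
\end{align}
Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\Lambda$, with orthonormal eigenvectors $v_1,\dots,v_d$, and set $\lambda_0=0$.

\subsection{Results on Sums of Matrix Powers}
\begin{lemma}\label{lm:basic}
For all $x\in\R^d$ and $k\ge0$,
\[
\sum_{i\ge0}\norm{H^ix}_G^2\le\frac{\norm x^2}{\alpha\eta},\qquad \norm{S_kx}_G^2\le\frac{4\norm x^2}\mu.
\]
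\end{lemma}
\begin{proof}
By \eqref{eq:contr}, $\alpha\eta\norm{H^ix}_G^2\le\norm{H^ix}^2-\norm{H^{i+1}x}^2$, and the first claim follows by summation. For $y=S_kx$ we have $\norm y_G^2=y^\top Ay=y^\top(I-H^k)x\le2\mu^{-1/2}\norm y_G\norm x$, which gives the second.
\end{proof}

\begin{lemma}\label{lm:energy}
For all $n\ge1$,
\[
\sum_{k=1}^{n-1}\norm{G^{1/2}S_k\Gamma^{1/2}}_F^2\le(n-1)\tr(G^{-1}\Gamma)+\frac{\tr\Lambda}\alpha.
\]
\end{lemma}
\begin{proof}
Fix $x$ and let $y_k=S_kx$. Then $y_0=0$ and $y_{k+1}-y_k=\alpha H^kx=\alpha(x-Ay_k)$. Summing the increments of $\norm{y_k}^2$ gives
\[
0\le\frac{\norm{y_n}^2}\alpha=\sum_{k=1}^{n-1}\big(2y_k^\top x-2\norm{y_k}_G^2\big)+\alpha\sum_{k=0}^{n-1}\norm{H^kx}^2.
\]
Since $2y_k^\top x\le\norm{y_k}_G^2+\norm x_{G^{-1}}^2$, we obtain
\[
\sum_{k=1}^{n-1}\norm{S_kx}_G^2\le(n-1)\norm x_{G^{-1}}^2+\alpha\sum_{k\ge0}\norm{H^kx}^2.
\]
Now sum over the columns $x$ of $\Gamma^{1/2}$ and use \eqref{eq:SL}.
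\end{proof}

\begin{lemma}\label{lm:hankel}
For all $k\ge0$, we have $\norm{G^{1/2}S_k\Gamma^{1/2}}_F\le2(\alpha\eta)^{-1/2}\sum_{j=1}^d\sqrt{\lambda_j}$.
\end{lemma}
\begin{proof}
For $i\ge0$ and $l\in\{0,1\}$, write $H^{2i+l}=\sum_jH^{i+l}v_jv_j^\top H^i$. By the triangle inequality,
\[
\norm{G^{1/2}S_k\Gamma^{1/2}}_F\le\alpha\sum_{l=0}^1\sum_{j=1}^d\sum_{i\ge0}\norm{H^{i+l}v_j}_G\,\norm{\Gamma^{1/2}(H^i)^\top v_j}.
\]
Apply the Cauchy-Schwarz inequality to the sum over $i$. Lemma~\ref{lm:basic} gives $\sum_i\norm{H^{i+l}v_j}_G^2\le1/(\alpha\eta)$, and \eqref{eq:SL} gives $\sum_i\norm{\Gamma^{1/2}(H^i)^\top v_j}^2=\lambda_j/\alpha^2$.
\end{proof}

\begin{lemma}\label{lm:eff}
If $0\prec C\preceq G$, then for all $n\ge1$,
\[
\sum_{k=1}^{n-1}\norm{C^{1/2}S_kC^{1/2}}_F^2\le\frac{4\ee\,n}{\eta^2}\,d_n(C).
\]
\end{lemma}
\begin{proof}
Let $R=2n/(2n+1)$, so that $1-R=R/(2n)$, and let $B=I+\eta\alpha nC$. For $w\in\mathbb C$ with $|w|=R$ and $x\in\mathbb C^d$, \eqref{eq:contr} gives
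\[
\operatorname{Re}\,x^*(I-wH)x\ge\norm x^2-\frac R2\big(\norm x^2+\norm{Hx}^2\big)\ge(1-R)\norm x^2+\frac{R\alpha\eta}2x^*Cx=\frac R{2n}x^*Bx.
\]
Hence $N=B^{1/2}(I-wH)^{-1}B^{1/2}$ satisfies $\norm N\le2n/R$. The matrix $D=C^{1/2}B^{-1/2}$ is symmetric, and $\norm{D^2}_F^2=d_n(C)/(\eta\alpha n)^2$. By the Cauchy-Schwarz inequality for the trace,
\[
\norm{C^{1/2}(I-wH)^{-1}C^{1/2}}_F^2=\tr(D^2N\,D^2N^*)\le\norm N^2\norm{D^2}_F^2\le\frac{4\,d_n(C)}{(R\alpha\eta)^2}.
\]
The generating function of $(S_k)$ is $\sum_kS_kw^k=\frac{\alpha w}{1-w}(I-wH)^{-1}$. The mean of $|1-w|^{-2}$ over the circle $|w|=R$ is $1/(1-R^2)$. Parseval's identity therefore yields
\[
\sum_{k\ge1}R^{2k}\norm{C^{1/2}S_kC^{1/2}}_F^2\le\frac{4\,d_n(C)}{\eta^2(1-R^2)}.
\]
The claim follows because $R^{-2(n-1)}/(1-R^2)=R^{-2n}/(R^{-2}-1)\le\ee\,n$.
\end{proof}

\section{Proofs}\label{sec:proofs}
\subsection{LSA with CS-PR for Distributions in $\cP_d(L,K,\sigma)$}\label{sec:pd}
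In this subsection $P\in\cP_d(L,K,\sigma)$ and $\alpha\in(0,2/L)$. We drop the subscript $P$, and write $H_t=I-\alpha A_t$, $H=I-\alpha A$ and $M_t=A_t-A$. By Jensen's inequality and \eqref{eq:class},
\begin{align}\label{eq:ms}
H^\top H\preceq\E[H_t^\top H_t]=I-2\alpha G+\alpha^2\E[A_t^\top A_t]\preceq I-\alpha\eta G.
\end{align}
Thus Appendix~\ref{sec:la} applies.

\paragraph{Error Recursion}
We have $\theta_t-\ts=y_t+z_t$, where
\[
y_t=H_ty_{t-1},\quad y_0=\theta_0-\ts,\qquad\qquad z_t=H_tz_{t-1}+\alpha\zeta_t,\quad z_0=0.
\]
Both sequences are square integrable, because $H_t$ is independent of the past. Let $\hat y_t$ and $\hat z_t$ be their averages over times $0,\dots,t$.

Each sequence has the form $x_t=Hx_{t-1}+\alpha\xi_t$ with martingale differences $\xi_t$. These are $\xi_t=-M_ty_{t-1}$ for the first and $\xi_t=\zeta_t-M_tz_{t-1}$ for the second. Unrolling gives $\sum_{s=0}^{t}x_s=\alpha^{-1}S_nx_0+\sum_{k=1}^{n-1}S_k\xi_{n-k}$. By orthogonality, for every $W\succeq0$,
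\begin{align}\label{eq:orth}
n^2\,\E\norm{\hat x_t}_W^2=\alpha^{-2}\norm{S_nx_0}_W^2+\sum_{k=1}^{n-1}\E\norm{S_k\xi_{n-k}}_W^2.
\end{align}

\begin{lemma}[Bias]\label{lm:bias}
$\displaystyle\E\norm{\hat y_t}_G^2\le\frac{\norm{y_0}^2}{\alpha\eta n}\min\Big\{1,\frac8{\alpha\mu n}\Big\}$.
\end{lemma}
\begin{proof}
By \eqref{eq:ms}, $\alpha\eta\,\E\norm{y_s}_G^2\le\E\norm{y_s}^2-\E\norm{y_{s+1}}^2$. Hence $\sum_{s\ge0}\E\norm{y_s}_G^2\le\norm{y_0}^2/(\alpha\eta)$, and convexity gives the first bound. Next, $\E\norm{M_sy_{s-1}}^2\le\E\norm{A_sy_{s-1}}^2\le L\,\E\norm{y_{s-1}}_G^2$. So \eqref{eq:orth} and Lemma~\ref{lm:basic} give
\[
n^2\E\norm{\hat y_t}_G^2\le\frac4\mu\Big(\frac1{\alpha^2}+\frac L{\alpha\eta}\Big)\norm{y_0}^2=\frac{8\norm{y_0}^2}{\mu\alpha^2\eta}.\qedhere
\]
\end{proof}

\begin{lemma}[Stationary Covariance]\label{lm:stat}
Let $\T(X)=\E[H_1XH_1^\top]$. The matrices $\E[z_tz_t^\top]$ increase to the finite limit $\Lambda=\alpha^2\sum_{i\ge0}\T^i(\Sigma)$. Put
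\[
\bar\Gamma=\Sigma+\E[A_1\Lambda A_1^\top],\qquad \Gamma=\Sigma+\E[M_1\Lambda M_1^\top]=\bar\Gamma-A\Lambda A^\top.
\]
Then $\Lambda$ and $\Gamma$ are related by \eqref{eq:SL}, and for every $W\succeq0$,
\begin{align}
A\Lambda+\Lambda A^\top&=\alpha\bar\Gamma,\label{eq:lyap}\\
n^2\,\E\norm{\hat z_t}_W^2&\le\sum_{k=1}^{n-1}\norm{W^{1/2}S_k\Gamma^{1/2}}_F^2,\label{eq:var}\\
\lim_{t\to\infty}n\,\E\norm{\hat z_t}_W^2&=\tr(WA^{-1}\Gamma A^{-\top}).\label{eq:limit}
\end{align}
\end{lemma}
\begin{proof}
Since $\E\zeta_t=0$, induction gives $\E z_t=0$. As $z_{t-1}$ is centered and independent of $(A_t,\zeta_t)$, both $\E[H_tz_{t-1}\zeta_t^\top]$ and $\E[M_tz_{t-1}\zeta_t^\top]$ vanish. Hence $\Lambda_t=\E[z_tz_t^\top]$ satisfies $\Lambda_t=\T(\Lambda_{t-1})+\alpha^2\Sigma$.

The map $\T$ preserves positive semidefiniteness. By \eqref{eq:ms}, $\tr\T(X)\le(1-\alpha\eta\mu)\tr X$ for $X\succeq0$. Therefore $\Lambda_t$ increases to the stated limit, which satisfies $\Lambda=\T(\Lambda)+\alpha^2\Sigma$. Expanding $H_1=I-\alpha A_1$ in this equation gives \eqref{eq:lyap}. Expanding $H_1=H-\alpha M_1$ gives $\Lambda=H\Lambda H^\top+\alpha^2\Gamma$, and iterating this gives \eqref{eq:SL}.

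The covariance of $\zeta_s-M_sz_{s-1}$ is $\Gamma_s=\Sigma+\E[M_1\Lambda_{s-1}M_1^\top]$, which increases to $\Gamma$. By \eqref{eq:orth},
\[
n^2\E\norm{\hat z_t}_W^2=\sum_{k=1}^{n-1}\tr(WS_k\Gamma_{n-k}S_k^\top),
\]
and \eqref{eq:var} follows. The summands are bounded, and they tend to $\tr(WA^{-1}\Gamma A^{-\top})$ as $\min\{k,n-k\}\to\infty$. This proves \eqref{eq:limit}.
\end{proof}

When $A$, $\Lambda$ and $W$ are diagonal, \eqref{eq:lyap} and \eqref{eq:limit} reduce to
\begin{align}\label{eq:diag}
\lim_{t\to\infty}n\,\E\norm{\hat z_t}_W^2=\sum_{j=1}^d\frac{W_{jj}}{A_{jj}}\Big(\frac2\alpha-A_{jj}\Big)\Lambda_{jj}.
\end{align}

The next lemma is the central step. We test \eqref{eq:lyap} against a spectral projection of $\Lambda$ itself. Such a projection commutes with $\Lambda$, so the skew-symmetric part of $A$ drops out.

\begin{lemma}[Consecutive Eigenvalues]\label{lm:ladder}
For $j=1,\dots,d$,
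\[
\eta\lambda_j\le\alpha(K-L)\lambda_{j-1}+\alpha\sigma^2.
\]
Consequently $\lambda_j\le\alpha\sigma^2\chi_j$.
\end{lemma}
\begin{proof}
Let $s=\lambda_{j-1}\ge0$, and put
\[
\Pi=\sum_{i\ge j}v_iv_i^\top,\qquad Y=\sum_{i\ge j}(\lambda_i-s)v_iv_i^\top,\qquad g=\tr(G\Pi)>0.
\]
Then
\[
\Pi\Lambda=\Lambda\Pi=s\Pi+Y,\qquad\Lambda\preceq sI+Y,\qquad Y\succeq(\lambda_j-s)\Pi\succeq0.
\]
Multiplying \eqref{eq:lyap} by $\Pi$ and taking traces gives
\[
2sg+2\tr(GY)=\alpha\tr(\Pi\Sigma)+\alpha\,\E\tr(\Pi A_1\Lambda A_1^\top).
\]
By \eqref{eq:class}, $\tr(\Pi\Sigma)\le\sigma^2g$. Using $\Lambda\preceq sI+Y$, then $\Pi\preceq I$, and then \eqref{eq:class},
\[
\E\tr(\Pi A_1\Lambda A_1^\top)\le s\tr\big(\Pi\,\E[A_1A_1^\top]\big)+\tr\big(Y\,\E[A_1^\top A_1]\big)\le sKg+L\tr(GY).
\]
Hence $\eta\tr(GY)\le\big((\alpha K-2)s+\alpha\sigma^2\big)g$. Since $\eta>0$ and $\tr(GY)\ge(\lambda_j-s)g$, we may cancel $g$ to get
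\[
\eta(\lambda_j-s)\le(\alpha K-2)s+\alpha\sigma^2.
\]
This is the first claim. The second follows by induction from \eqref{eq:chi}, because $K\ge L$.
\end{proof}

\subsection{Proofs of the General Results}

\paragraph{Proof of Lemma~\ref{lm:hur}}
Since $A_P$ is Hurwitz, $Q=2\int_0^\infty\ee^{-sA_P^\top}W\ee^{-sA_P}\,ds$ is finite and positive definite, and $A_P^\top Q+QA_P=2W$. For $U=Q^{-1/2}$ this gives $G_{P_U}=U^\top WU\succ0$. The left-hand sides of \eqref{eq:class} for $P_U$ are finite, so the three inequalities hold for large enough $L\le K$ and $\sigma$. \qed

\paragraph{Proof of Theorem~\ref{th:rate}}
The sequence $U^{-1}\theta_t$ follows \eqref{eq:lsa} with data distributed as $P_U$, and $\norm{U^{-1}x}_G=\norm x_W$. We may therefore assume $U=I$. By Minkowski's inequality and Lemma~\ref{lm:bias}, it suffices to show $\E\norm{\hat z_t}_G^2\le\V_i$ for each $i$.

Put $\tau=\sigma^2(1+\alpha K\chi_d)$. Lemma~\ref{lm:ladder} and \eqref{eq:class} give
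\begin{align}\label{eq:tau}
\Gamma\preceq\bar\Gamma\preceq\Sigma+\lambda_d\,\E[A_1A_1^\top]\preceq\tau G.
\end{align}

\emph{The bound $\V_1$.} Evaluating \eqref{eq:lyap} at $v_d$ gives $2\lambda_d\norm{v_d}_G^2\le\alpha\tau\norm{v_d}_G^2$. Thus $\tr\Lambda/\alpha\le d\tau/2$. Also $\tr(G^{-1}\Gamma)\le d\tau$. By \eqref{eq:var} and Lemma~\ref{lm:energy}, $n^2\E\norm{\hat z_t}_G^2\le(n-\frac12)d\tau\le n^2\V_1$.

\emph{The bound $\V_2$.} By \eqref{eq:var} and Lemma~\ref{lm:hankel},
\begin{align}\label{eq:v2}
\E\norm{\hat z_t}_G^2\le\frac4{\alpha\eta n}\Big(\sum_{j=1}^d\sqrt{\lambda_j}\Big)^2.
\end{align}
This is at most $\V_2$ by Lemma~\ref{lm:ladder}.

\emph{The bound $\V_3$.} By \eqref{eq:tau}, $\norm{G^{1/2}S_k\Gamma^{1/2}}_F^2\le\tau\norm{G^{1/2}S_kG^{1/2}}_F^2$. Apply \eqref{eq:var} and Lemma~\ref{lm:eff} with $C=G$.

\emph{The bound $\V_4$.} The trace of \eqref{eq:lyap} gives $2\tr(G\Lambda)=\alpha\tr\bar\Gamma\le\alpha\tr\Sigma+\alpha L\tr(G\Lambda)$. Hence $\mu\tr\Lambda\le\tr(G\Lambda)\le\alpha\tr\Sigma/\eta$, and $\mu\tr(G^{-1}\Gamma)\le\tr\bar\Gamma\le2\tr\Sigma/\eta$. Apply \eqref{eq:var} and Lemma~\ref{lm:energy}. \qed

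\paragraph{Proof of Theorem~\ref{th:lb}}
Since $\theta_0=\ts$, we have $\thh_t-\ts=\hat z_t$.

(a) Let $u_1,\dots,u_d$ be the standard basis and $u_0=0$. Take $\epsilon\in(0,\frac12)$ so small that $a=L-\epsilon(K-L)>0$, and let $c=\sqrt{a(K-L)}$. For $j=1,\dots,d$, with probability $\epsilon^j$ set
\[
A_t=u_j(a\,u_j+\varsigma c\,u_{j-1})^\top,\qquad b_t=\varsigma'\sigma\sqrt a\,u_j,
\]
where $\varsigma,\varsigma'$ are independent uniform signs. With the remaining probability set $(b_t,A_t)=(0,0)$.

Then $A=G=a\diag(\epsilon,\dots,\epsilon^d)$, $\ts=0$ and $\Sigma=\sigma^2G$. Moreover,
\begin{align*}
\E[A_t^\top A_t]&=\sum_{j=1}^d\epsilon^j\big(a^2u_ju_j^\top+c^2u_{j-1}u_{j-1}^\top\big)\preceq\big(a+\epsilon(K-L)\big)G=LG,\\
\E[A_tA_t^\top]&\preceq(a^2+c^2)\sum_{j=1}^d\epsilon^ju_ju_j^\top=(a+K-L)G\preceq KG.
\end{align*}
So this distribution $P_\epsilon$ lies in $\cP_d(L,K,\sigma)$.

With the convention $\Lambda_{00}=0$, the matrix $\bar\Gamma$ is diagonal with entries
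\[
\bar\Gamma_{jj}=a\epsilon^j\big(\sigma^2+a\Lambda_{jj}+(K-L)\Lambda_{j-1,j-1}\big).
\]
Equation \eqref{eq:lyap} reads $a(\epsilon^i+\epsilon^j)\Lambda_{ij}=\alpha\bar\Gamma_{ij}$. Hence $\Lambda$ is diagonal and
\[
(2-\alpha a)\Lambda_{jj}=\alpha(K-L)\Lambda_{j-1,j-1}+\alpha\sigma^2.
\]
As $\epsilon\to0$ we have $a\to L$, so $\Lambda_{jj}\to\alpha\sigma^2\chi_j$ by \eqref{eq:chi}. Also $A_{jj}\to0$. The claim follows from \eqref{eq:diag} with $W=G=A$.

(b) Let $A_t=LI$ with probability $1/(\alpha L)$ and $A_t=0$ otherwise, so that $G=I/\alpha$ and $\E A_t^2=LG$. Let $b_t$ be centered and independent of $A_t$, with covariance $\Sigma=\sigma^2G$. This distribution belongs to the class. Here $\E H_t=0$, so the $z_s$ are martingale differences. Also $\E[H_t^\top H_t]=(\alpha L-1)I\succeq I$, so $\E\norm{z_s}^2\ge s\alpha^2\tr\Sigma$. Therefore $\E\norm{\hat z_t}^2\ge\frac{n-1}{2n}\alpha^2\tr\Sigma$, which does not tend to zero. \qed

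\paragraph{Proof of Corollary~\ref{cor:phase}}
For $\alpha<2/L$, Theorems~\ref{th:rate} and \ref{th:lb}(a) give
\[
2\sum_{j=1}^d\chi_j\le V_d(\alpha)\le\min\Big\{d(1+\alpha K\chi_d),\ \frac4\eta\Big(\sum_{j=1}^d\sqrt{\chi_j}\Big)^2\Big\}.
\]
If $\alpha<2/K$, use \eqref{eq:sub}. If $\alpha=2/K$, then $\chi_j=j/\eta$, and $d(1+2d/\eta)\le2d(d+1)/\eta$ because $\eta\le2$. If $\alpha>2/K$, then $\chi_d=(q^d-1)/(\alpha K-2)$ and $\chi_{j-1}\le\chi_j/q$, so $\sum_j\sqrt{\chi_j}\le\sqrt{\chi_d}/(1-q^{-1/2})$. The case $\alpha\ge2/L$ follows from Theorem~\ref{th:lb}(b). \qed

\subsection{Proofs for TD(0)}
We omit time indices on $\phi,\phi',\psi$, and put $\Psi=\E[\psi\psi^\top]$. Since $\E[\phi'\phi'^\top]=C$, expanding $\psi=\phi-\gamma\phi'$ gives
\begin{align}\label{eq:tdid}
2G=\Psi+(1-\gamma^2)C.
\end{align}
The triangle inequality in $L^2$ gives $(1-\gamma)^2C\preceq\Psi\preceq(1+\gamma)^2C$. Combined with \eqref{eq:tdid}, this yields $G\succeq\tilde C:=(1-\gamma)C$ and $\Psi\preceq(1+\gamma)G$. Thus, with $L=1+\gamma$, $K=(1+\gamma)^2/(1-\gamma)$ and $\sigma^2=\sigma_0^2/(1-\gamma)$,
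\begin{align}\label{eq:tdclass}
\E[A_t^\top A_t]=\E[\norm\phi^2\psi\psi^\top]\preceq LG,\qquad
\E[A_tA_t^\top]=\E[\norm\psi^2\phi\phi^\top]\preceq K\tilde C,\qquad
\Sigma\preceq\sigma^2\tilde C.
\end{align}
In particular $\cP_{\mathrm{TD}}\subset\cP_d(L,K,\sigma)$, and Appendix~\ref{sec:pd} applies. The rank-one form of $A_t$ allows us to replace the ratio $q$ in Lemma~\ref{lm:ladder} by $\varrho$.

\begin{lemma}\label{lm:tdladder}
If $P\in\cP_{\mathrm{TD}}$ and $\alpha\le1$, then $\lambda_j\le\varrho\lambda_{j-1}+\alpha\sigma^2$ for $j=1,\dots,d$. Consequently $\lambda_j\le\alpha\sigma^2m_j$.
\end{lemma}
\begin{proof}
Let $\Pi=\sum_{i\ge j}v_iv_i^\top$, $a=\norm{\Pi\phi}^2\in[0,1]$ and $a'=\norm{\Pi\phi'}^2$. Then $\E a'=\E a>0$. Define
\[
N=2G-\alpha\E[a\,\psi\psi^\top],\qquad h=\E[a(2-\alpha a)]\ge\E a.
\]
By \eqref{eq:tdid}, $N\succeq2G-\Psi\succeq0$. We have $\tr(\Pi A_t\Lambda A_t^\top)=a\,\psi^\top\Lambda\psi$ and $\Lambda\preceq\Lambda\Pi+\lambda_{j-1}(I-\Pi)$. Multiplying \eqref{eq:lyap} by $\Pi$ and taking traces therefore gives
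\begin{align}\label{eq:tdtest}
\lambda_j\tr(N\Pi)\le\tr(N\Lambda\Pi)\le\alpha\lambda_{j-1}\E\big[a\norm{(I-\Pi)\psi}^2\big]+\alpha\sigma_0^2\,\E a.
\end{align}

For the left-hand side, note that
\[
\norm{\Pi\psi}^2=\gamma\norm{\Pi(\phi-\phi')}^2+(1-\gamma)(a-\gamma a')\ge(1-\gamma)(a-\gamma a').
\]
Using \eqref{eq:tdid}, $1-\alpha a\ge0$ and $aa'\ge0$, we get
\begin{align*}
\tr(N\Pi)&=\E\big[(1-\alpha a)\norm{\Pi\psi}^2\big]+(1-\gamma^2)\E a\\
&\ge(1-\gamma)^2\E a-\alpha(1-\gamma)\E a^2+(1-\gamma^2)\E a=(1-\gamma)h.
\end{align*}

For the right-hand side, the Cauchy-Schwarz inequality and $\alpha(1+\gamma)\le2$ give
\[
\norm{(I-\Pi)\psi}^2\le\big(\sqrt{1-a}+\gamma\big)^2\le(1+\gamma)(1+\gamma-a)\le\tfrac12(1+\gamma)^2(2-\alpha a).
\]
So \eqref{eq:tdtest} implies $(1-\gamma)h\lambda_j\le\frac\alpha2(1+\gamma)^2h\lambda_{j-1}+\alpha\sigma_0^2h$. Dividing by $(1-\gamma)h$ proves the first claim, and the second follows by induction.
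\end{proof}

\paragraph{Proof of Theorem~\ref{th:td}}
(a) We have $(1-\gamma)\norm x_C^2=\norm x_{\tilde C}^2\le\norm x_G^2$. By Minkowski's inequality and Lemma~\ref{lm:bias}, it suffices to show $\E\norm{\hat z_t}_{\tilde C}^2\le\sigma^2\Delta/n$. Since $\alpha K=2\varrho$, the first entry of the minimum is the bound $\V_1$. For the second, \eqref{eq:tdclass} strengthens \eqref{eq:tau} to $\Gamma\preceq\tau\tilde C$. Now apply \eqref{eq:var} with $W=\tilde C$, followed by Lemma~\ref{lm:eff} for $\tilde C$. The statement for $\alpha<\alpha_0$ is \eqref{eq:sub}.

(b) Insert Lemma~\ref{lm:tdladder} into \eqref{eq:v2}.

(c) Let $\delta\in(0,\frac12)$ and $c=\sqrt{1-\delta^2}$. Put $p_j=\delta^{3j}$ for $1\le j\le d$ and $p_{d+1}=0$. Consider the Markov chain with states $(j,\varsigma)\in\{1,\dots,d\}\times\{\pm1\}$ and one extra state $o$. It moves from $(j,\varsigma)$ to $(j,-\varsigma)$, and from $o$ to $o$. We sample from the invariant law that gives mass $p_j/2$ to $(j,\varsigma)$ and the remaining mass to $o$. With $u_0=0$ as before, the features are
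\[
\phi(j,\varsigma)=\delta u_j+\varsigma c\,u_{j-1},\qquad\phi(o)=0.
\]
The rewards are $\pm\sigma_0$ with equal probability, independently of the states. Then $\ts=0$ and $\Sigma=\sigma_0^2C$.

In state $(j,\varsigma)$ we have $\psi=(1-\gamma)\delta u_j+(1+\gamma)\varsigma c\,u_{j-1}$. Averaging over $\varsigma$ shows that $C$ and $A$ are diagonal, with
\begin{align*}
C_{jj}&=p_j\delta^2+p_{j+1}c^2\ge p_j\delta^2,\\
A_{jj}&=(1-\gamma)p_j\delta^2+(1+\gamma)p_{j+1}c^2\le p_j\delta^2(1-\gamma+2\delta).
\end{align*}
In particular, the problem belongs to $\cP_{\mathrm{TD}}$.

For diagonal $X$, the number $\psi^\top X\psi$ does not depend on $\varsigma$, so $\E[A_tXA_t^\top]=\E[(\psi^\top X\psi)\phi\phi^\top]$ is diagonal. Hence $\T$ preserves diagonal matrices, and $\Lambda$ is diagonal. In the $(j,j)$ entry of \eqref{eq:lyap}, keep only the contribution of the states $(j,\pm1)$ and drop the term in $\Lambda_{jj}$ on the right. All dropped terms are nonnegative, so, with $\Lambda_{00}=0$,
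\[
2(1-\gamma+2\delta)\Lambda_{jj}\ge\alpha\big(\sigma_0^2+(1+\gamma)^2(1-\delta^2)\Lambda_{j-1,j-1}\big).
\]
By induction on $j$,
\[
\liminf_{\delta\to0}\Lambda_{jj}\ge\frac{\alpha\sigma_0^2}{2(1-\gamma)}\,m_j.
\]
Also $C_{jj}/A_{jj}\ge1/(1-\gamma+2\delta)$ and $A_{jj}\to0$. Thus \eqref{eq:diag} with $W=C$ gives
\[
\liminf_{\delta\to0}\,\lim_{t\to\infty}n\,\E\norm{\hat z_t}_C^2\ge\frac{\sigma_0^2}{(1-\gamma)^2}\sum_{j=1}^dm_j,
\]
which proves (c).

Reducibility of the chain is not essential. If the chain restarts from the chosen invariant law with a small probability at each step, it becomes irreducible and aperiodic, and the problem remains in $\cP_{\mathrm{TD}}$. The limit \eqref{eq:limit} is continuous in the restart probability, because $A$ and $\Lambda=\alpha^2(\mathrm{Id}-\T)^{-1}(\Sigma)$ are.

It remains to read off the growth in $d$.
\begin{itemize}[leftmargin=*]
\item If $\varrho<1$, parts (a) and (c) give $\frac1{1-\varrho}\big(d-\frac\varrho{1-\varrho}\big)\le V_d^{\mathrm{TD}}\le\frac d{1-\varrho}$.
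\item If $\varrho=1$, then $q=1$, and they give $d(d+1)/2\le V_d^{\mathrm{TD}}\le d(1+2d/\eta)$.
\item If $\varrho>1$, they give $\varrho^{d-1}\le V_d^{\mathrm{TD}}=O(dq^d)$. If moreover $\alpha\le1$, then (b) and $m_{j-1}\le m_j/\varrho$ give
\[
V_d^{\mathrm{TD}}\le\frac{4m_d}{\eta(1-\varrho^{-1/2})^2}=O(\varrho^d).
\]
\end{itemize}
This completes the proof. \qed

\end{document}
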